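# Missing Rows in Full Spark Fourier Sampling: Bounds of Matching Order for Smooth Lengths

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies how nearly consecutive $L$ rows of the $N\times N$ Discrete Fourier Transform (DFT) matrix can be if they have full spark but are not consecutive. Full spark means that every $L$ columns are linearly independent. A row is missing if it is skipped between the first and last selected rows. Suppose $N$ has no prime factor above $P$, and let $Q$ be the largest prime power dividing $N$. We show that for $2\le L\le c(P)N$, the least positive number of missing rows compatible with full spark is $\min\{L,N/Q\}$, up to factors depending only on $P$. Consequently, a sufficient condition for a single missing row that depends on $N$ only through a set of two or more prime factors can certify only finitely many patterns for each such set. When $N$ is a multiple of 12 with no prime factor above 5, we show that no set of at most $N/2$ rows with exactly one missing row has full spark.**

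***Index Terms*—Full spark, Fourier sampling, universal sampling sets, lacunary polynomials, smooth numbers.**

## I. Introduction

Prompted by the coprimeness conditions of Achanta, Biswas, Dasgupta, Jacob, Dasgupta and Mudumbai [1], [2], this paper establishes limits on sparse recovery from almost consecutive Fourier samples. In compressed sensing one observes

$$y=Ax,$$

with $A\in\mathbb C^{L\times N}$ and $L<N$. All $k$-sparse signals are determined by their observations exactly when every $2k$ columns of $A$ are linearly independent [3]. The best case is that of *full spark*, where every $L$ columns are independent.

In Fourier imaging $A$ consists of rows of the DFT matrix, and consecutive rows always have full spark. The subject of [1] is a block of consecutive rows from which one interior row has been removed. That paper gives a sufficient condition for full spark in terms of the prime factors of $N$. Unless $N$ is a prime power, the condition covers only short blocks. One would like to know whether this reflects the method or the matrices.

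We therefore pose a quantitative question: if $L$ rows have full spark and are not consecutive, how many intermediate rows must they miss? We determine the order of magnitude for the lengths used in fast Fourier transforms, namely those whose prime factors are at most a fixed bound $P$. With $Q$ the largest prime power dividing $N$, the least possible number $r_{\min}$ satisfies

$$c\,\min\{L,N/Q\}<r_{\min}\le 2P\,\min\{L,N/Q\}\qquad(2\le L\le cN), \tag{I.1}$$

where $c>0$ depends only on $P$. For instance, in this range of $L$, a bounded number of missing rows is possible when $N=2^a$. When $N=6^a$ and $L\le 2^a$, a number proportional to $L$ is required.

Section II reviews earlier work. Section III gives two results valid for every $N$: a construction, which yields the upper bound in (I.1), and a pair of necessary conditions for full spark. Section IV derives the lower bound, which is the main result. Section V gives a result without unspecified constants for a single missing row.

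## II. Related Work

We first fix notation. Write $j=\sqrt{-1}$, and let $\mu_d$ be the group of $d$-th roots of unity. For $\mathcal M\subset\{0,\dots,N-1\}$, let $A(\mathcal M,N)$ be the matrix $[z^i]_{i\in\mathcal M,\,z\in\mu_N}$. The *missing rows* of $\mathcal M$ are the integers between $\min\mathcal M$ and $\max\mathcal M$ that are not in $\mathcal M$. The *exponents* of a polynomial are the powers that have nonzero coefficients.

A square matrix is singular iff its rows are dependent. Hence, with $L=|\mathcal M|$:

(∗) *$A(\mathcal M,N)$ lacks full spark iff some nonzero polynomial with exponents in $\mathcal M$ vanishes at $L$ distinct points of $\mu_N$.*

The basic invariances are due to Alexeev, Cahill and Mixon [4, Theorem 4].

*Theorem 2.1:* Full spark is preserved when $\mathcal M$ is translated modulo $N$, or multiplied modulo $N$ by an integer coprime with $N$.

Call $\mathcal M$ *uniformly distributed* over $d$ if the numbers of its elements in any two residue classes modulo $d$ differ by at most one. The next result is also from [4]. The prime power case was also obtained by Osgood, Siripuram and Wu [5], who call full spark index sets *universal sampling sets*.

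*Theorem 2.2:* Full spark requires uniform distribution over every divisor of $N$. For prime power $N$ this is also sufficient.

For a single missing row, [1, Theorem 3.3] deduces the following from the work of Lam and Leung on vanishing sums [6].

*Theorem 2.3:* Let $1\le n<K<N$. The set $\{0,\dots,K\}\setminus\{n\}$ gives full spark whenever $\binom Kn$ is not a nonnegative integer combination of the primes dividing $N$.

The cases $n=1$ and $n=K-1$ are settled by a theorem of Sivek [7]: full spark fails iff both $K$ and $N-K$ are such combinations.

Theorem 4.2 of [1], stated there without proof, replaces $\binom Kn$ by $K$ when $N$ is a product of two primes. It is incorrect as printed. For $N=15$, $K=4$, $n=2$ and $\zeta$ a primitive fifth root of unity, $(t^3-1)(t-\zeta)$ has no $t^2$ term. We do not use that statement.

When $N$ is not a prime power, uniform distribution is the only general necessary condition that we know of in the literature. It does not account for the results below.

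*Example 2.1:* The set $\{0,\dots,K\}\setminus\{n\}$ is uniformly distributed over $d$ iff $n\bmod d\le K\bmod d$. Let $2^u,3^v>n$, and let $2^u3^v$ divide $K+1$. Any $d=2^a3^b$ either divides $2^u3^v$ or is a multiple of $2^u$ or $3^v$, and in each case the inequality holds. So for every $n$ there are arbitrarily long such sets that pass the test of Theorem 2.2 for all $N=2^a3^b$.

One of them is $\{0,\dots,11\}\setminus\{2\}$. It lacks full spark for $N=24$, as $(t^6-1)(t^4+1)(t-j)$ has no $t^2$ term.

## III. Some General Results

We start with the construction. Its proof reduces modulo a prime, as do the proofs of Chebotarëv's theorem in [8], [9].

*Theorem 3.1:* Let $N=p^am$, with $p$ prime, $a\ge1$ and $p\nmid m$. Let $L\ge2$ and $L+pm\le N$. Put $\pi(x)=x+pm$ if $x\equiv1\pmod p$, and $\pi(x)=x$ otherwise. Then $\mathcal M=\{\pi(0),\dots,\pi(L-1)\}$ has between $1$ and $pm$ missing rows, and $A(\mathcal M,N)$ has full spark.

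*Proof:* The map $\pi$ is injective, $0\in\mathcal M$, $1\notin\mathcal M$, and $\max\mathcal M\le L-1+pm$. This gives the count of missing rows.

Take distinct $z_1,\dots,z_L\in\mu_N$ and put $f(t)=\prod_i(t-z_i)$. The corresponding submatrix of $A(\mathcal M,N)$ is $C$ times a nonsingular Vandermonde matrix, where row $x$ of $C$ lists the coefficients of the remainder of $t^{\pi(x)}$ modulo $f$. The entries of $C$ lie in $\mathbb Z[\mu_N]$. It suffices to show that $C$ is nonsingular modulo a maximal ideal containing $p$. We work in the residue field, where each $z_i$ satisfies $z_i^m=1$.

If $C$ is singular there, then there is a nonzero $g=\sum_{x<L}g_xt^x$ such that $f$ divides

$$\sum_{x<L} g_xt^{\pi(x)}=g+(t^m-1)^p\,\tilde g. \tag{III.1}$$

Here $\tilde g$ consists of the terms of $g$ with exponent congruent to $1$ modulo $p$. With $\vartheta=t\,d/dt$, Fermat's little theorem gives

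$$\tilde g=g-(\vartheta-1)^{p-1}g.$$

So if $g$ vanishes to order exactly $b$ at some $z_i$, then $\tilde g$ vanishes there to order at least $b-(p-1)$. The last term of (III.1) then vanishes to order at least $b+1$. Hence (III.1) and $g$ have the same order at every root of $f$, and $f$ divides $g$. This is impossible, since $\deg g<L$. ■

We turn to necessary conditions. Columns indexed by cosets of a subgroup are the classical source of singular Fourier submatrices [4], [10], [11]. Here we combine cosets of several subgroups of different orders.

Let $R>0$. Call an integer $E\ge R$ *$R$-admissible* if some polynomial of degree $E$ has $E$ distinct roots in $\mu_N$ and has all its exponents in $\{0,E\}\cup[R,E-R]$. Near its two ends such a polynomial looks like a binomial $t^E-\zeta$, although $E$ need not divide $N$.

*Lemma 3.1:* Let $\gamma$ divide $N$. Let $D,d_1,\dots,d_k$ be divisors of $N/\gamma$, all at least $R$, with $1\le k\le\gamma/2$. Let $B$ be a multiple of $D$ with $0\le B\le N/2$. Then $E=B+d_1+\dots+d_k$ is $R$-admissible.

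*Proof:* The group $\mu_N$ consists of $\gamma$ cosets of $\mu_{N/\gamma}$. For $i\le k$, choose a coset of $\mu_{d_i}$ inside the $i$-th of them. The other $\gamma-k$ contain at least $N/2$ points and are unions of cosets of $\mu_D$. Choose $B/D$ of those cosets.

The chosen cosets are disjoint, and a coset of $\mu_d$ is the zero set of a binomial $t^d-\zeta$. Each exponent of the product of these binomials is a subsum of their degrees. A nonempty proper subsum lies in $[R,E-R]$. ■

The next theorem shows that admissible integers constrain $\mathcal M$ much as true divisors of $N$ do.

*Theorem 3.2:* Suppose $A(\mathcal M,N)$ has full spark, $|\mathcal M|=L$, $\min\mathcal M=0$ and $\max\mathcal M=K$. Let $E$ be $R$-admissible.

(i) Suppose $E\ge L$ and every missing row is at distance less than $R$ from $\{0,K\}$. If $x\in\mathcal M$, then $x+E\notin\mathcal M$.

(ii) Suppose $E\le L$, and let $x\in\{0,\dots,K\}$ satisfy $x<R$ and $x+E>K-R$. If $x+E\notin\mathcal M$, then $x\in\mathcal M$.

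*Proof:* Let $f$ be a polynomial showing that $E$ is $R$-admissible.

(i) If $x$ and $x+E$ both lie in $\mathcal M$, the exponents of $t^xf$ lie in $\{x,x+E\}\cup[R,K-R]$, and hence in $\mathcal M$. This contradicts (∗).

(ii) Suppose neither $x$ nor $x+E$ lies in $\mathcal M$. Let $r=K+1-L$ be the number of missing rows. The polynomials $g=\sum g_it^i$ of degree at most $K-E$ form a space of dimension $L-E+r$. The product $fg$ has its exponents in $\mathcal M$ iff its coefficients at the $r$ missing rows vanish.

Because of the gaps in $f$, the coefficient of $t^x$ in $fg$ is $f_0g_x$, and that of $t^{x+E}$ is $f_Eg_x$. If $x+E\le K$, two of the $r$ conditions therefore coincide. If $x+E>K$, then $g_x=0$ automatically, and one of the conditions is vacuous.

In either case at most $r-1$ conditions are independent. So some nonzero $g$ satisfies them all and also vanishes at $L-E$ points of $\mu_N$ that are not roots of $f$. Then $fg$ contradicts (∗). ■

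## IV. Specialization to the Case Where N Has Only Small Prime Factors

Fix an integer $P\ge2$, and call a positive integer *smooth* if it has no prime factor above $P$. Let $Q(V)$ be the largest prime power dividing $V$, with $Q(1)=1$, and put

$$m(V)=V/Q(V).$$

Unless stated otherwise, implied constants and the meaning of "large" depend only on $P$. Our main result is the following.

*Theorem 4.1:* There is $c=c(P)>0$ with the following property. Suppose $N$ is smooth, $|\mathcal M|=L\le cN$, and $\mathcal M$ has $r$ missing rows, where

$$1\le r\le c\,\min\{L,m(N)\}.$$

Then $A(\mathcal M,N)$ does not have full spark.

The proof applies the two parts of Theorem 3.2 alternately, to walk from the row $0$ to a supposedly missing row. This needs a good supply of admissible integers close to $L$, which the next five lemmas provide.

Let $\Sigma(V,R)$ be the set of nonempty sums, with repetition allowed, of divisors of $V$ that are at least $R$. We use three simple facts about a smooth $V$.

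(A) If $1\le x\le V$, then $V$ has a divisor in $[x,Px)$. To find it, multiply the prime factors of $V$ together one at a time.

(B) If $\gamma$ divides $V$, then $m(V/\gamma)\ge m(V)/\gamma$, because $Q(V/\gamma)\le Q(V)$.

(C) If $m(V)>1$, then $V$ is divisible by powers of two distinct primes, each power being at least $m(V)^{1/P}$. Indeed, $m(V)$ is a product of fewer than $P$ coprime prime powers, and $Q(V)$ exceeds each of them. In particular $V\ge m(V)^{1+1/P}$.

The first lemma uses the telescoping argument familiar from the Frobenius coin problem [12]. It is where the quantity $m(V)$ enters essentially.

*Lemma 4.1:* Let $V$ be smooth and $m(V)\ge R\ge1$. Every integer $X\ge P^2R\log_2(PR)$ is a sum of divisors of $V$ lying in $[R,PR)$.

*Proof:* Take a divisor $D\in[R,PR)$ of $V$. Take a chain $1=g_0\mid g_1\mid\dots\mid g_b=D$ with prime ratios $p_i=g_{i+1}/g_i$, so that $b\le\log_2(PR)$.

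For $i<b$, let $V_i$ be the largest divisor of $V/g_i$ coprime with $p_i$. Then $V/(g_iV_i)$ is a power of $p_i$, so $g_iV_i\ge m(V)\ge R$. Hence there is a divisor $u_i$ of $V_i$ with $d_i=g_iu_i\in[R,PR)$: take $u_i=1$ if $g_i\ge R$, and use (A) otherwise.

Since $u_i$ is invertible modulo $p_i$, we can successively choose $a_i\in\{0,\dots,p_i-1\}$ so that $g_{i+1}$ divides $X-\sum_{l\le i}a_ld_l$. The final difference is a multiple of $D$. It is nonnegative because $\sum a_id_i\le bP^2R$. ■

The second lemma finds geometric progressions among the divisors.

*Lemma 4.2:* Let $V$ be smooth.

(i) Let $p,q$ be distinct primes, let $u,v$ and $H\ge1$ be integers, and put $\theta=p^uq^{-v}$ and $\Gamma=(pq)^{H\max\{|u|,|v|\}}$. If $\Gamma^2$ divides $V$ and $\Gamma\le x\le V/\Gamma$, then there is $d\in[x,Px)$ such that $d\theta^i$ is a divisor of $V$ for all $|i|\le H$.

(ii) There is $C=C(P)$ such that, if $m(V)\ge C$ and $C\le x\le V/C$, then $V$ has a divisor in $(7x/8,x]$.

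*Proof:* (i) Each $\Gamma\theta^i$ is an integer dividing $\Gamma^2$. Take $d=\Gamma d'$, where $d'$ is a divisor of $V/\Gamma^2$ in $[x/\Gamma,Px/\Gamma)$.

(ii) For distinct primes $p,q\le P$, the ratio $\log p/\log q$ is irrational. So for each such pair we can fix $u,v,H$ with $1<\theta<8/7$ and $\theta^H\ge P$. If $C$ is large, (C) shows that (i) applies to one of the pairs. The first of $d,d/\theta,\dots,d/\theta^H$ that is at most $x$ exceeds $7x/8$. ■

Sums of boundedly many terms of a geometric progression are far more closely spaced than the terms themselves. We prove this by the method of Davenport and Heilbronn [13].

We need van der Corput's estimate [14, Theorems 5.9, 5.11, 5.13]. Write $\chi(x)=e^{2\pi jx}$. Let $b\ge2$ and $H\ge1$ be integers, and let the real function $\phi$ have a continuous $b$-th derivative with $0<\lambda\le|\phi^{(b)}|\le3\lambda$ on $[0,H]$. Then

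$$\frac1H\sum_{i=1}^H\chi(\phi(i))=O_b\!\left(\lambda^{\delta}+H^{-2^{2-b}}\lambda^{-\delta}\right),\qquad \delta=\frac1{2^b-2}. \tag{IV.1}$$

*Lemma 4.3:* For each integer $\nu\ge1$ there are an integer $k$ and $\eta_0>0$ with the following property. If $0<\eta<\eta_0$ and $2k\le y\le2k+1$, then there are integers $1\le i_1,\dots,i_k\le1/\eta$ with

$$|e^{\eta i_1}+\dots+e^{\eta i_k}-y|<\eta^\nu .$$

*Proof:* Implied constants in this proof depend only on $\nu$. Put $\sigma=2^{-2\nu-4}$, $k=(\nu+1)/\sigma$, $H=\lfloor1/\eta\rfloor$ and $\tau=\eta^\nu$. Define

$$F(\xi)=\frac1H\sum_{i=1}^H\chi(\xi e^{\eta i}),\qquad G(\xi)=\int_0^1\chi(\xi e^s)\,ds,\qquad W(\xi)=\Big(\frac{\sin\pi\tau\xi}{\pi\tau\xi}\Big)^2 .$$

The function $W$ has integral $1/\tau$ and is the Fourier transform of $w(x)=\tau^{-1}\max\{0,1-|x|/\tau\}$. So the average of $w(e^{\eta i_1}+\dots+e^{\eta i_k}-y)$ over all $k$-tuples is

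$$I=\int_{\mathbb R}F(\xi)^k\,W(\xi)\,\chi(-\xi y)\,d\xi .$$

It suffices to show that $I>0$. We split the integral into three ranges.

The range $|\xi|>\eta^{-2\nu-1}$ contributes $O(\eta)$, since $|F|\le1$ and $W(\xi)\le(\tau\xi)^{-2}$.

For $\eta^{-1/4}<|\xi|\le\eta^{-2\nu-1}$, let $b$ be the largest integer with $\lambda=|\xi|\eta^b\ge\eta^{7/4}$. Then $2\le b\le2\nu+2$ and $\lambda<\eta^{3/4}$. Apply (IV.1) to $\phi(x)=\xi e^{\eta x}$. As $2^{2-b}\ge2\delta$, we get

$$F(\xi)=O(\eta^{3\delta/4}+\eta^{2\delta-7\delta/4})=O(\eta^{\sigma}).$$

This range therefore contributes $O(\eta^{k\sigma}/\tau)=O(\eta)$.

For $|\xi|\le\eta^{-1/4}$, comparing the sum with the integral gives $F=G+O(\eta^{3/4})$, and also $W=1+O(\eta^{3/2})$. Integration by parts gives $G(\xi)=O(1/|\xi|)$ for all $\xi\neq0$. Hence, uniformly in $y$,

$$I=\int_{\mathbb R}G(\xi)^k\chi(-\xi y)\,d\xi+O(\eta^{1/2}).$$

The last integral is the value at $y$ of the $k$-fold convolution of the density $1/x$ on $[1,e]$. That convolution is continuous and positive on $(k,ek)$, so it is bounded away from zero on $[2k,2k+1]$. ■

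To apply this to divisors we use Baker's theorem [15, Theorem 3.1], as Tijdeman did for gaps between smooth numbers [16]. It provides $\kappa=\kappa(P)\ge1$ such that

$$|u\log p-v\log q|\ge(2\max\{|u|,|v|\})^{-\kappa} \tag{IV.2}$$

for all distinct primes $p,q\le P$ and all integers $(u,v)\ne(0,0)$.

*Lemma 4.4:* There is $\alpha=\alpha(P)>0$ with the following property. If $R$ is large, $V$ is smooth and $m(V)\ge R$, then every closed interval of length $R/\log^4R$ contained in $[\alpha R,\infty)$ meets $\Sigma(V,R)$.

*Proof:* By (C), there are two primes $p,q$ whose exponents in $V$ are at least $\log R/(P\log P)$, and $V\ge R^{1+1/P}$.

Put $U=(\log R)^{1/(2\kappa+2)}$. Dirichlet's approximation theorem gives integers $u,v=O(U)$ with

$$0<\eta=u\log p-v\log q=O(1/U).$$

By (IV.2), $H=\lfloor1/\eta\rfloor=O(U^\kappa)$. Thus $H\max\{|u|,|v|\}=O(\sqrt{\log R})$, and for large $R$ Lemma 4.2(i) applies with $x=R$. We obtain $d\in[R,PR)$ such that $de^{\eta i}$ is a divisor of $V$ for $0\le i\le H$.

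Take $\nu=\lceil10(\kappa+1)\rceil$, so that $\eta^\nu=O(\log^{-5}R)$. Take $k$ from Lemma 4.3 and put $\alpha=2kP$. The midpoint of the given interval can be written as $d(y+l)$, with $y\in[2k,2k+1]$ and $l$ a nonnegative integer. By Lemma 4.3, some number

$$ld+de^{\eta i_1}+\dots+de^{\eta i_k}\in\Sigma(V,R)$$

is within $O(R/\log^5R)$ of the midpoint. For large $R$ it lies in the interval. ■

Lemma 4.1 gives exact representations with many terms, while Lemma 4.4 gives approximate ones of numbers as small as a constant times $R$. The last lemma combines them so that the approximations cancel.

*Lemma 4.5:* Put $\beta=2\alpha+6P$. Suppose $R$ is large, $V$ is smooth, $m(V)\ge R$ and $Y\ge\beta R$. Then every integer $T$ with $R/\log^2R\le T\le R$ can be written as

$$T=E_1-E_2+\dots+E_{2J-1}-E_{2J},\qquad E_i\in\Sigma(V,R),$$

where $Y\le E_i\le Y+T$ for odd $i$, and $E_i\le Y$ for even $i$.

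*Proof:* Let $X=\lceil P^2R\log_2(PR)\rceil$. By Lemma 4.1, both $X+T$ and $X$ are sums of $O(\log R)$ divisors of $V$ lying in $[R,PR)$.

Starting from $s_0=0$, define $s_i=s_{i-1}+(-1)^{i-1}c_i$ as follows.

- If $i$ is odd and $s_{i-1}<T$, let $c_i$ be an unused term of $X+T$.
- If $i$ is even and $s_{i-1}>T$, let $c_i$ be an unused term of $X$.
- Otherwise let $c_i=0$.

A required term is always available. Indeed, $s_{i-1}\ge T$ once all terms of $X+T$ are used, and $s_{i-1}\le T$ once all terms of $X$ are used. Each pair of steps that starts away from $T$ uses a term. So $s_{2J}=T$ for some $J=O(\log R)$. Throughout, $|s_i-T|\le PR$, and hence $|s_i|\le2PR$.

Put $\varepsilon=R/\log^4R$. For large $R$ we have $2J\varepsilon\le T$. By Lemma 4.4, choose $A_0=A_{2J}$ in $\Sigma(V,R)\cap[Y/2,Y/2+\varepsilon]$. With the other $A_i$ still to be chosen, define

$$y_i=\begin{cases}s_i+A_0-A_i,& i\text{ even},\\ s_i+A_0+A_i-Y,& i\text{ odd}.\end{cases}$$

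For $0<i<2J$, the requirement $y_i\in[(i-1)\varepsilon,i\varepsilon]$ confines $A_i$ to an interval of length $\varepsilon$. This interval lies above $Y/2-3PR\ge\alpha R$. So Lemma 4.4 lets us meet the requirement with $A_i\in\Sigma(V,R)$. Then

$$0=y_0\le y_1\le\dots\le y_{2J}=T.$$

Put $E_i=A_{i-1}+c_i+A_i\in\Sigma(V,R)$. The difference $y_i-y_{i-1}$ equals $E_i-Y$ for odd $i$ and $Y-E_i$ for even $i$. These differences are nonnegative and sum to $T$, which proves the lemma. ■

*Proof of Theorem 4.1:* Suppose $A(\mathcal M,N)$ has full spark. By Theorem 2.1 we may assume that $\min\mathcal M=0$, so that $K=\max\mathcal M=L+r-1\ge L$. The reflected set $K-\mathcal M$ also has full spark, so whatever we prove at one end holds at the other. Put

$$s=\min\{L,m(N)\},\qquad \omega=\beta+P+1,\qquad R=\frac{s}{2P\omega},\qquad \rho=\frac R{\log^2R}.$$

We have $s\ge r/c\ge1/c$ and $K\le2L\le2cN$. By taking $c$ small we may therefore assume that $R$ is large, that $R\ge\max\{4r,C\}$, and that $K\le N/(PC)\le N/2$. Here $C\ge1$ is the constant of Lemma 4.2(ii).

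*Step 1: every missing row is at distance less than $R$ from $\{0,K\}$.* Otherwise, after a reflection, there is a missing row $h$ with $R\le h\le K/2$. Let $\gamma$ be a prime factor of $N$ and put $V=N/\gamma$. Then $m(V)\ge s/P\ge C$ by (B), and $K\le V/C$.

Lemma 4.2(ii) gives a divisor $D\in(7h/4,2h]$ of $V$. Since $L\ge K-r\ge7h/4$, we can write $L=B+Y$, where $B\ge0$ is a multiple of $D$ and $7h/4\le Y<4h$. The same lemma gives a divisor $d\in(7Y/8,Y]$ of $V$. Thus $d>h$ and $Y-d<h/2$.

By Lemma 3.1, $E=B+d$ is $(h+1)$-admissible. Moreover $E\le L$ and

$$K-E=(r-1)+(Y-d)<h.$$

So $h+E>K$, and in particular $h+E\notin\mathcal M$. Theorem 3.2(ii) gives $h\in\mathcal M$, a contradiction.

*Step 2: every missing row is at distance less than $\rho$ from $\{0,K\}$.* By Step 1 and reflection, it suffices to show that every integer $T$ with $\rho\le T<R$ lies in $\mathcal M$.

By (A), choose a divisor $\gamma\in[2\omega,2P\omega)$ of $N$, and put $V=N/\gamma$. Then $m(V)\ge R$ by (B). Choose a divisor $D\in[R,PR)$ of $V$. As $L\ge\beta R$, we can write $L=B+Y$, where $B\ge0$ is a multiple of $D$ and $\beta R\le Y<(\beta+P)R$.

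Take $E_1,\dots,E_{2J}$ from Lemma 4.5. Each is less than $\omega R$, so it is a sum of at most $\omega\le\gamma/2$ divisors of $V$, all at least $R$. By Lemma 3.1, each $B+E_i$ is $R$-admissible. It is at least $L$ for odd $i$ and at most $L$ for even $i$.

Put $x_0=0$ and $x_l=x_{l-1}+E_{2l-1}-E_{2l}$, so that $0=x_0\le x_1\le\dots\le x_J=T<R$. Suppose $x_{l-1}\in\mathcal M$. By Step 1 and Theorem 3.2(i), the integer

$$x_{l-1}+(B+E_{2l-1})=x_l+(B+E_{2l})$$

is not in $\mathcal M$. This integer is at least $L$, and $L>K-R$. So Theorem 3.2(ii) gives $x_l\in\mathcal M$. Since $0\in\mathcal M$, induction gives $T\in\mathcal M$.

*Step 3: $K$ is $\rho$-admissible.* Choose a divisor $\gamma\in[4R/\rho,4PR/\rho)$ of $N$, and put $V=N/\gamma$. As $s\ge4PR$, (B) gives $m(V)\ge\rho$. Choose a divisor $D\in[\rho,P\rho)$ of $V$. Write $K=B+X$, where $B\ge0$ is a multiple of $D$ and $R\le X\le2R$.

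For large $R$ we have $X\ge P^2\rho\log_2(P\rho)$. By Lemma 4.1, $X$ is a sum of divisors of $V$, each at least $\rho$. There are at most $2R/\rho\le\gamma/2$ of them, so Lemma 3.1 shows that $K$ is $\rho$-admissible.

By Steps 2 and 3, Theorem 3.2(i) applies with $E=K$, $x=0$, and $\rho$ in place of $R$. It gives $K\notin\mathcal M$, which is false. ■

Combining this with Theorem 3.1 proves (I.1).

*Theorem 4.2:* There is $c=c(P)>0$ with the following property. Let $N$ be smooth and $2\le L\le cN$. Let $r_{\min}$ be the least positive number of missing rows among the sets of $L$ rows that have full spark. Then

$$c\,\min\{L,m(N)\}<r_{\min}\le2P\,\min\{L,m(N)\}.$$

*Proof:* The lower bound is Theorem 4.1, where we may assume that $c\le1/(2P)$.

If $m(N)\le L$, apply Theorem 3.1 with $p^a=Q(N)$. Its hypothesis holds because $L+p\,m(N)\le2PL\le N$.

If $m(N)>L$, take a prime $q\in(P,2P]$. The set $\{0,q,\dots,(L-1)q\}$ lies in $\{0,\dots,N-1\}$ and has full spark by Theorem 2.1. It misses $(q-1)(L-1)<2PL$ rows. ■

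The condition in Theorem 2.3 depends on $N$ only through its set of prime factors. Once there are two such primes, it holds for only finitely many pairs $(K,n)$. No condition of this kind can hold for infinitely many.

*Corollary 4.1:* Let $S$ be a finite set of at least two primes. Only finitely many pairs $1\le n<K$ have the property that $\{0,\dots,K\}\setminus\{n\}$ gives full spark for every $N>K$ whose set of prime factors is $S$.

*Proof:* Let $P=\max S$ and $K\ge1/c(P)$. Apply Theorem 4.1 with $L=K$, $r=1$, and $N$ a high power of $\prod_{p\in S}p$. ■

## V. Specialization to Multiples of 12 With No Prime Factor Above 5

The constant produced by the proof of Theorem 4.1 is very small. For a single missing row and a common family of transform lengths, a direct argument covers all $K\le N/2$.

*Theorem 5.1:* Suppose $12$ divides $N$ and $N$ has no prime factor above $5$. Let $1\le n<K\le N/2$ and $\mathcal M=\{0,\dots,K\}\setminus\{n\}$. Then $A(\mathcal M,N)$ does not have full spark.

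*Proof:* By reflection we may assume that $n\le K/2\le N/4$. Take a chain with prime ratios

$$1=D_0\mid D_1\mid\dots\mid D_{b-1}=N/12\mid D_b=N/6.$$

Let $D=D_i$ be its largest member not exceeding $n$. Put $y=\lfloor n/D\rfloor$ and $\Lambda=(y+1)(y+2)D$.

- If $i=b$, then $y=1$ and $\Lambda=N$.
- If $i=b-1$, then $y=1$ and $\Lambda=N/2$.
- If $i<b-1$, then $y<p$, where $p=D_{i+1}/D\in\{2,3,5\}$, and $12pD$ divides $N$. For each such $y$ and $p$, the product $(y+1)(y+2)$ is a proper divisor of $12p$.

So $\Lambda$ always divides $N$, and $\Lambda\le N/2$ unless $i=b$.

Put $d_1=(y+1)D$ and $d_2=(y+2)D$. Then $n<d_1\le2n\le K$. Write $K=ld_1+u$, with $l\ge1$ and $0\le u<d_1$.

If $u<n$, choose $l$ cosets of $\mu_{d_1}$ in $\mu_N$.

If $u\ge n$, then

$$K=d_2+(l-1)d_1+(u-D),\qquad 0\le u-D<yD\le n.$$

In this case choose $\mu_{d_2}\subset\mu_\Lambda$, together with $l-1$ cosets of $\mu_{d_1}$ outside $\mu_\Lambda$. There is room for these if $\Lambda\le N/2$. If instead $i=b$, then $d_1=N/3$ and $l=1$, so none are needed.

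In both cases the chosen cosets are disjoint, and their union is the zero set of a product $f$ of binomials of degrees above $n$. Also $K-n<\deg f\le K$. Let $g$ be the monic polynomial whose roots are $K-\deg f$ further points of $\mu_N$. Since $f$ has no exponent in $[1,n]$ and $\deg g<n$, the product $fg$ has no $t^n$ term. It has degree $K$ and $K$ distinct roots in $\mu_N$, so (∗) applies. ■

Every integer above $1$ is a nonnegative integer combination of $2$ and $3$, so Theorem 2.3 certifies no pattern for these $N$. Theorem 5.1 shows that for $K\le N/2$ there is none to certify, despite Example 2.1. Some bound on $K$ is needed, since any $N-1$ rows have full spark.

## VI. Conclusion

For lengths $N$ with prime factors at most $P$, and for $2\le L\le c(P)N$, we have determined how many rows a nonconsecutive full spark set must miss. The answer is $\min\{L,N/Q\}$ up to factors depending on $P$, where $Q$ is the largest prime power dividing $N$. In this range, the patterns with one missing row studied in [1] can have full spark only if $L$ or $N/Q$ is bounded in terms of $P$. For multiples of 12 with no prime factor above 5, they never have full spark when $K\le N/2$.

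We have not optimized the dependence on $P$. Because of that dependence, the lower bound gives no information when $N$ is a product of two primes.
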